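\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{On the Minimum File Size of Universal Byzantine-Resistant PIR at the Asymptotic Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $m$ files from $k$ replicated servers, of which $t$ may collude and $b$ may lie. Kruglik, Dau, Kiah and Wang attained the asymptotic capacity with short files for two prescribed numbers of responding servers, and left the universal case open. We ask how long the files must be if one round of queries, with nested answers, is to attain the rate $1-(2b+t)/d$ for every number $d$ of responding servers in a given set. Let $\Lambda$ be the least common multiple of the numbers $d-2b-t$, and let $\gamma$ be the smallest gap among $0$ and the integers $\Lambda/(d-2b-t)$. Suppose that files and answers are bit strings and $m\ge21k^2\ln k$. For $2\le t\le k-2$, we prove that the minimum file size lies between $\Lambda\lceil\lfloor\log_2k\rfloor/\gamma\rceil$ and $\Lambda\lceil\lceil\log_2k\rceil/\gamma\rceil$ bits. If $\gamma\ge\log_2k$, it is exactly $\Lambda$ bits for every $t\ge1$, which is a factor $\log_2k$ below Staircase-type schemes. The lower bounds allow nonlinear and variable-length answers, and have counterparts for arbitrary alphabets when $m$ is larger.
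\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced by Chor et al.~\cite{chor}, each of $k$ servers holds a database $\bx=(f^{(1)},\ldots,f^{(m)})$. A user reads the file $f^{(\iota)}$ in such a way that no $t$ servers together learn anything about $\iota$. Schemes are compared by their rate, which is the file size divided by the expected download~\cite{sunjafar}.

Servers can be slow, and they can be dishonest. Suppose that $d>2b+t$ servers respond and that up to $b$ of them answer arbitrarily. Banawan and Ulukus~\cite{BU} showed that the best zero-error rate is $C(t,b,d)/(1-(t/(d-2b))^m)$, where
\begin{equation}\label{eq:cap}
C(t,b,d)=1-\frac{2b+t}{d}.
\end{equation}
Their scheme cuts a file into $(d-2b)^m$ pieces, and they asked how short the files can be. We study this question for the asymptotic capacity~\eqref{eq:cap}.

Our starting point is the work of Kruglik, Dau, Kiah and Wang~\cite{KDKW}. Their main theorem gives a scheme with files of $(k-2b-t)\log q$ bits, for a prime power $q\ge k$, that attains \eqref{eq:cap} for $d=k$ and for one further value $d=r$. It requires $r-2b-t$ to divide $k-2b-t$. They show that this size is optimal when the base field is fixed and every server returns one element of a common subfield. They leave open the \emph{universal} case, in which the rate must be optimal for many values of $d$ at once.\footnote{To our knowledge, the journal version~\cite{KDKWj} lets the number of servers vary. We have not consulted its text. Our lower bounds apply to every scheme satisfying Definitions~\ref{def:scheme} and~\ref{def:rate}, however it is constructed.}

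Let $D=\{d_1>\cdots>d_n\}$ be the set of values of $d$ to be served. Put
\begin{gather}
\Delta_i=d_i-2b-t,\qquad \Lambda=\operatorname{lcm}(\Delta_1,\ldots,\Delta_n),\notag\\
\gamma_1=\frac{\Lambda}{\Delta_1},\quad
\gamma_i=\frac{\Lambda}{\Delta_i}-\frac{\Lambda}{\Delta_{i-1}}\ \ (i\ge2),\quad
\gamma=\min_i\gamma_i.\label{eq:par}
\end{gather}
The $\gamma_i$ are positive integers.

Universal schemes are known from communication-efficient secret sharing, due to Huang, Langberg, Kliewer and Bruck~\cite{HLKB} and to Bitar and El Rouayheb~\cite{staircase,staircasePIR}. Errors can be handled as in~\cite{BJ,KDKW}, and coded storage as in~\cite{ZT}. The construction of~\cite{HLKB} uses $\Lambda$ symbols from a field with more than $k$ elements, hence more than $\Lambda\log k$ bits. Its authors note that $\Lambda$ is the least number of symbols for which the optimal downloads are whole numbers of symbols. This says nothing about smaller alphabets or about answers of variable length. Lower bounds on file size at the finite-$m$ capacity are known for linear or uniformly decomposable schemes~\cite{ZX,TSC,DPKK}. They do not apply to the lower rate~\eqref{eq:cap}.

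Let $L^*$ be the least file size of a scheme with nested answers that attains \eqref{eq:cap} for all $d\in D$, when files and answers are bit strings. Our main result (Corollary~\ref{cor:main}) is that, for $2\le t\le k-2$ and $m\ge21k^2\ln k$,
\begin{equation}\label{eq:main}
\Lambda\left\lceil\frac{\lfloor\log k\rfloor}{\gamma}\right\rceil\le L^*\le
\Lambda\left\lceil\frac{\lceil\log k\rceil}{\gamma}\right\rceil .
\end{equation}
The two sides are equal if $k$ is a power of two, or if $\gamma$ does not divide $\lfloor\log k\rfloor$. They never differ by more than $\Lambda$. The lower bound assumes no linearity, no balance between servers and no limit on the upload. We also obtain the following.
\begin{itemize}
\item Let $D=\{r,\ldots,k\}$ with $r\le k-2$, and let $k-2b-t\ge2\log k+2$. For every $t\ge1$ and all large $m$, the minimum file size over all alphabets is exactly $\Lambda$ bits (Corollary~\ref{cor:interval}). Serving every $d>2b+t$ at the rate \eqref{eq:cap} therefore needs files exponentially long in $k-2b-t$.
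\item With the field and file size of~\cite{KDKW}, one scheme serves every $d>2b+t$. It attains \eqref{eq:cap} simultaneously for all $d$ such that $d-2b-t$ divides $k-2b-t$, and otherwise loses less than one symbol per server (Corollary~\ref{cor:short}).
\end{itemize}

The construction uses the Staircase idea of~\cite{HLKB,staircase}: high-order coefficients of one polynomial are repeated in later polynomials. We change it in two ways. Each step of the staircase gets its own field, and the file length is arbitrary. The lower bound starts from the entropy recursion of Sun and Jafar~\cite{sunjafar} and turns its near-equalities into exact combinatorial structure. It shows that \emph{every step} of the answers over a small alphabet carries an MDS code, which explains the parameter $\gamma$. For exact entropy equalities, structure of this kind is known from ideal ramp schemes~\cite{stinson} and from matroid representations by partitions~\cite{matus}. In PIR the answers of $t$ servers may reveal information about the desired file, so we need a quantitative argument.

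\section{Preliminaries}

\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$ and $X_S=(X_j)_{j\in S}$. The logarithm $\log$ and the entropy $H$ are to base $2$. For arrays of equal shape, $\langle\mathbf A,\mathbf B\rangle=\sum_{i,j}A_{ij}B_{ij}$. A \emph{$(k,\kappa)_u$ MDS code} is a set of $u^\kappa$ words of length $k$ over an alphabet of size $u\ge2$, no two of which agree in $\kappa$ positions. It need not be linear.

\subsection{Universal $k$-Server PIR Schemes}
Fix $t\ge1$, $b\ge0$ and a nonempty set $D\subseteq\{2b+t+1,\ldots,k\}$, with the notation~\eqref{eq:par}. The files are independent and uniform on a set of size $M\ge2$. The \emph{file size} is $L=\log M$ bits.

\begin{definition}[$D$-universal scheme]\label{def:scheme}
To retrieve file $\iota$, the user draws queries $\bq=(\bq_1,\ldots,\bq_k)$ from a finite set, independently of $\bx$. For each \emph{level} $i\in[n]$, server $j$ has an answer $\ba_j^{(i)}$ that is a function of $(\bq_j,\bx)$. We require the following.
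\begin{enumerate}
\item (\emph{Privacy}) For every set $T$ of $t$ servers, the distribution of $\bq_T$ does not depend on $\iota$.
\item (\emph{Correctness}) The user always recovers $f^{(\iota)}$ from $\bq$ and the level-$i$ answers of any $d_i$ servers, even if up to $b$ of these answers are replaced arbitrarily.
\item (\emph{Nesting}) For $i\ge2$, the answer $\ba_j^{(i-1)}$ is a function of $(\bq_j,\ba_j^{(i)})$.
\end{enumerate}
\end{definition}

Nesting holds if each server sends one stream and the user reads further when fewer servers respond, as in~\cite{staircasePIR}. It also holds in~\cite{KDKW}, where the short answer is a trace computed from the long one. Remark~\ref{rem:nonnested} treats schemes without nesting.

\begin{definition}[capacity-achieving scheme]\label{def:rate}
Each answer has a real \emph{length} $\lambda_j^{(i)}$, which is a function of $(\bq_j,\ba_j^{(i)})$. For fixed $i$, $j$ and $\bq_j$, the lengths of the possible answers satisfy Kraft's inequality $\sum2^{-\lambda}\le1$. The scheme is \emph{capacity-achieving} if, for every $i$ and every set $R$ of $d_i$ servers,
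\begin{equation}\label{eq:rate}
\sum_{j\in R}\EE\,\lambda_j^{(i)}\le\frac{L}{C(t,b,d_i)}=\frac{d_iL}{\Delta_i}.
\end{equation}
For an integer $q\ge2$, the scheme is \emph{$q$-ary} if $L$ and all lengths are integer multiples of $\log q$. \emph{Binary} means $2$-ary.
\end{definition}

By privacy, the expectations in \eqref{eq:rate} do not depend on $\iota$. The definition covers fixed lengths, lengths that depend on the query, and prefix-free answers. The choice $\lambda=-\log\Pr(\ba_j\mid\bq_j)$ covers download measured by entropy.

\subsection{A Staircase Layout for Any File Length}\label{sec:layout}
Let $p\ge1$ and $s_1,\ldots,s_n\ge0$ be integers with
\begin{equation}\label{eq:room}
\Delta_i(s_1+\cdots+s_i)\ge p\qquad\text{for all }i\in[n].
\end{equation}
A \emph{cell} is a triple $(h,a,c)$ with $h\in[n]$, $a\in[\Delta_h]$ and $c\in[s_h]$. We call $h$ its \emph{block} and $a$ its \emph{row}. The next lemma places the $p$ symbols of a file in the cells.

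\begin{lemma}\label{lem:layout}
Some of the cells can be given labels from $[p]$ so that, for every $i\in[n]$:
\begin{enumerate}
\item every label occurs in the blocks $1,\ldots,i$;
\item if a labelled cell lies in block $h$ and in a row $a>\Delta_i$, then its label also occurs in a block $h'$ with $h<h'\le i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the cells lexicographically. Let $\cP_i$ consist of the first $p$ cells among those with row at most $\Delta_i$. By \eqref{eq:room}, this set exists and lies in the blocks $1,\ldots,i$. Label $\cP_1$ bijectively by $[p]$.

Let $i\ge2$. A cell of $\cP_{i-1}$ with row at most $\Delta_i$ belongs to $\cP_i$. So the \emph{leaving} cells $\cP_{i-1}\setminus\cP_i$ have rows above $\Delta_i$, and they belong to no later set. It follows that the \emph{entering} cells $\cP_i\setminus\cP_{i-1}$ belong to no earlier set and are still unlabelled. There are as many entering cells as leaving cells. Copy the labels of the leaving cells to the entering cells by any bijection. Then $\cP_i$ carries each label exactly once, which gives~1).

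An entering cell has row at most $\Delta_{i-1}$ and is not in $\cP_{i-1}$, so it comes after every cell of $\cP_{i-1}$. Its row is smaller than that of every leaving cell, so its block is strictly larger. Thus, along $\cP_1,\cP_2,\ldots$, a label either stays in its cell or moves to a strictly later block. A labelled cell with row above $\Delta_i$ lies in some $\cP_{i'}$ with $i'<i$, and not in $\cP_i$. Its label has therefore moved at least once between $\cP_{i'}$ and $\cP_i$, which gives~2).
\end{proof}

For example, let $p=4$, $(\Delta_i)=(4,3,2,1)$ and $(s_i)=(1,1,0,2)$. The rows of block~1 get the labels $1,2,3,4$. The first two rows of block~2 get $4,3$, and its third row stays unlabelled. Block~3 is empty. The two cells of block~4 get $2,3$.

\section{Universal Byzantine-Resistant PIR Scheme}

On each block we run the usual Reed--Solomon scheme for colluding and byzantine servers (see, e.g.,~\cite{TGKFH}). Only symbols of $\FF_q$ pass from one block to another. The blocks can therefore use different extensions of $\FF_q$, and $q$ itself can be $2$.

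\noindent\rule{\columnwidth}{0.8pt}
\textit{Scheme $\Pi$:} $D$-universal $t$-private $b$-byzantine resistant PIR\\[-1.5mm]
\noindent\rule{\columnwidth}{0.4pt}

Let $q$ be a prime power and let the files lie in $\FF_q^p$. Let $s_1,\ldots,s_n$ satisfy \eqref{eq:room} and
\begin{equation}\label{eq:field}
s_h=0\quad\text{or}\quad q^{s_h}\ge k\qquad\text{for all }h\in[n].
\end{equation}
Blocks with $s_h=0$ are skipped throughout. For every other block, fix distinct points $\beta_{h,1},\ldots,\beta_{h,k}\in\FF_{q^{s_h}}$ and a basis of this field over $\FF_q$.

Write each file $f^{(\nu)}$ into the cells of Lemma~\ref{lem:layout}. A labelled cell holds the symbol of $f^{(\nu)}$ indexed by its label, and an unlabelled cell holds $0$. Through the basis, the $s_h$ cells in row $a$ of block $h$ form an element $x^{(\nu)}_{h,a}\in\FF_{q^{s_h}}$. Let $\bx_h$ be the $m\times\Delta_h$ array with $(\nu,a)$ entry $x^{(\nu)}_{h,a}$. Let $\mathbf e_{(\nu,a)}$ be the array of the same shape with $1$ at $(\nu,a)$ and $0$ elsewhere.

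\begin{itemize}
\item \textit{Query generation algorithm:} For each $h$, the user draws $m\times\Delta_h$ arrays $\mathbf r_{h,1},\ldots,\mathbf r_{h,t}$ over $\FF_{q^{s_h}}$. All of them are uniform and independent. Put
\[
\mathbf g_h(\xi)=\sum_{c=1}^{t}\mathbf r_{h,c}\,\xi^{c-1}+\sum_{a=1}^{\Delta_h}\mathbf e_{(\iota,a)}\,\xi^{t+a-1}.
\]
The query to server $j$ is $\bq_j=(\mathbf g_h(\beta_{h,j}))_h$.

\item \textit{Answer generation algorithm:} Server $j$ sends the values $\langle\mathbf g_h(\beta_{h,j}),\bx_h\rangle$ in increasing order of $h$. Its level-$i$ answer consists of those with $h\le i$. The value for block $h$ equals $\phi_h(\beta_{h,j})$, where
\[
\phi_h(\xi)=\sum_{c=1}^{t}\langle\mathbf r_{h,c},\bx_h\rangle\xi^{c-1}+\sum_{a=1}^{\Delta_h}x^{(\iota)}_{h,a}\,\xi^{t+a-1}.
\]

\item \textit{File retrieval algorithm:} Given level-$i$ answers from $d_i$ servers, the user treats the blocks in the order $h=i,i-1,\ldots,1$. In block $h$, the user subtracts the terms of $\phi_h$ with $a>\Delta_i$ from the received values and finds the other coefficients by Reed--Solomon decoding.
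\end{itemize}
\noindent\rule{\columnwidth}{0.4pt}

\begin{theorem}\label{thm:scheme}
Under \eqref{eq:room} and \eqref{eq:field}, Scheme $\Pi$ is a $q$-ary $D$-universal scheme with file size $p\log q$. Each level-$i$ answer consists of $s_1+\cdots+s_i$ symbols of $\FF_q$.
\end{theorem}

\begin{proof}
Nesting and the answer lengths are immediate. For privacy, let $|T|=t$. The Vandermonde matrix $(\beta_{h,j}^{c-1})_{j\in T,c\in[t]}$ is invertible. Hence $(\mathbf g_h(\beta_{h,j}))_{j\in T}$ is uniform for every $\iota$. The blocks are independent, so $\bq_T$ is uniform for every $\iota$.

For correctness, fix $i$. We show by downward induction on $h\le i$ that the user learns all cells of block $h$ for the file $f^{(\iota)}$. Consider a cell of block $h$ with row above $\Delta_i$; there is none when $h=i$. It holds either $0$ or, by Lemma~\ref{lem:layout}, a symbol already found in the blocks $h+1,\ldots,i$. So the terms of $\phi_h$ with $a>\Delta_i$ are known. After subtracting them, the user has $d_i$ evaluations of a polynomial of degree less than $t+\Delta_i=d_i-2b$, at most $b$ of which are wrong. This Reed--Solomon code has distance $2b+1$, so the remaining coefficients are recovered. Finally, the blocks $1,\ldots,i$ contain every symbol of the file.
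\end{proof}

We use two choices of parameters. The first attains the capacity at every level.

\begin{corollary}\label{cor:upper}
Let $q$ be a prime power and $c$ a positive integer with $q^{c\gamma}\ge k$. For every $m$ there is a $q$-ary capacity-achieving $D$-universal scheme with file size $c\Lambda\log q$.
\end{corollary}

\begin{proof}
Take $p=c\Lambda$ and $s_i=c\gamma_i$. Then \eqref{eq:field} holds and $s_1+\cdots+s_i=p/\Delta_i$. So \eqref{eq:room} and \eqref{eq:rate} hold with equality.
\end{proof}

The second choice allows any file length.

\begin{corollary}\label{cor:short}
Let $q\ge k$ be a prime power and let $D=\{2b+t+1,\ldots,k\}$. For all $m,p\ge1$ there is a $D$-universal scheme with file size $p\log q$ in which each of $d$ responding servers sends $\lceil p/(d-2b-t)\rceil$ symbols of $\FF_q$.
\end{corollary}

\begin{proof}
Define the $s_i$ by $s_1+\cdots+s_i=\lceil p/\Delta_i\rceil$.
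\end{proof}

For $p=k-2b-t$, this gives the file size and both downloads of \cite[Theorem~2]{KDKW}, for all admissible $r$ in a single scheme. For $p\ge(k-2b-t)/\delta$, the rate is at least $(1-\delta)C(t,b,d)$ for every $d$.

\section{Lower Bound on the File Size}

We now consider arbitrary schemes. The following theorem gives necessary counterparts of the two conditions in Corollary~\ref{cor:upper}: divisibility by $\Lambda$, and a large enough alphabet in every step.

\begin{theorem}\label{thm:lower}
Consider a capacity-achieving $D$-universal scheme. Suppose that either
\begin{enumerate}
\item[(A)] $m\ge20k^2\ln k+3kL$, or
\item[(B)] the scheme is $q$-ary and $m\ge20k^2\ln k+k\ln L$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item $M=v^\Lambda$ for an integer $v\ge2$. In case (B), $v$ is a power of $q$.
\item If $u=v^{\gamma_i}<k$ for some $i$, then a $(k,t)_u$ MDS code exists.
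\item If $u=v^{\gamma_1}<k$, then a $(k,d_1-2b)_u$ MDS code exists.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. Put $N_i=d_i-2b$ and $\ell_i=L/\Delta_i$, so that $N_i\ell_i=L+t\ell_i$. We drop the index $i$ when the level is fixed. The letters $S$ and $T$ always denote sets of $N$ and $t$ servers. We write $\mu(B)=\sum_{j\in B}\EE\lambda_j$. Unless stated otherwise, the user requests the file $W=f^{(1)}$.

The first lemma is the converse argument of~\cite{sunjafar,BU}, with one intermediate term kept.

\begin{lemma}\label{lem:entropy}
Fix a level of a $D$-universal scheme and a set $S$. Given the queries, the correct answers $\ba_S$ determine the requested file. Let $\bar H_S$ be the average of $H(W,\ba_T\mid\bq)$ over $T\subset S$. Then
\begin{equation}\label{eq:chain}
N\ell\,(1-e^{-m/k})\le\bar H_S\le H(\ba_S\mid\bq)\le\mu(S).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that two databases give the same $\ba_S$. Add $2b$ further servers, of which $b$ answer according to the first database and $b$ according to the second. The resulting word has at most $b$ errors with respect to either database. So the requested file is the same in both.

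This proves the first claim and the middle inequality in \eqref{eq:chain}. Kraft's inequality gives $H(\ba_j\mid\bq)\le\EE\lambda_j$, which implies the last inequality.

For the first inequality, let $F_\nu=(f^{(1)},\ldots,f^{(\nu)})$. Let $G_\nu$ be the average over $T\subset S$ of
\[
H(\ba_T\mid\bq,F_\nu)=H(\ba_T\mid\bq_T,F_\nu).
\]
By privacy, $G_\nu$ does not depend on which file is requested. For $\nu<m$, let the user request file $\nu+1$. Han's inequality~\cite[Sec.~17.6]{CT} says that the average entropy of $t$ out of $N$ variables is at least $t/N$ times their joint entropy. With $\rho=t/N$, it gives
\begin{align*}
G_\nu&\ge\rho\,H(\ba_S\mid\bq,F_\nu)\\
&=\rho\bigl(L+H(\ba_S\mid\bq,F_{\nu+1})\bigr)\ge\rho(L+G_{\nu+1}).
\end{align*}
Since $G_m=0$, we obtain
\[
\bar H_S=L+G_1\ge L\sum_{\nu=0}^{m-1}\rho^\nu=N\ell(1-\rho^m).
\]
Finally, $\rho\le1-1/k\le e^{-1/k}$.
\end{proof}

\begin{remark}
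Suppose that files have $p$ symbols and that every server sends $s$ symbols of the same alphabet at a given level. Then \eqref{eq:chain} gives $s\Delta\ge p(1-e^{-m/k})$, so $s\ge\lceil p/\Delta\rceil$ once $m>k\ln p$. For such $m$, Corollary~\ref{cor:short} is optimal at every level among schemes with equal fixed-length answers.
\end{remark}

The second lemma passes from averages to individual databases. For a function $X$ of $(\bq,\bx)$, let $J(X)=-\log\Pr(X\mid\bq)$, evaluated at the realized values. Thus $\EE J(X)=H(X\mid\bq)$.

\begin{lemma}\label{lem:typical}
Let $0<\zeta\le1$ and $m\ge k\ln(k^{14k}L/\zeta^3)$. Every capacity-achieving scheme has a value of $\bq$ and a set $\cG$ of databases, with $\Pr(\bx\in\cG)\ge2^{-\zeta}$, for which the following hold on $\cG$ at every level.
\begin{enumerate}
\item[(a)] $|\lambda_j-\ell|\le\zeta$ for all $j$.
\item[(b)] $\bigl|J(\ba_B)-|B|\ell\bigr|\le\zeta$ whenever $1\le|B|\le N$, and $|J(W,\ba_T)-L-t\ell|\le\zeta$ for all $T$.
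\item[(c)] If two databases in $\cG$ give the same $(W,\ba_T)$ for some $T$, then they give the same $\ba_{[k]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=\zeta/(10k)$ and $\epsilon=k^{1-14k}\zeta^3$. Fix a level. The assumption on $m$ gives $N\ell e^{-m/k}\le kLe^{-m/k}\le\epsilon$.

\emph{Step 1: the chain \eqref{eq:chain} is nearly tight.} By \eqref{eq:chain}, the numbers $\mu(S)-N\ell+\epsilon$ are nonnegative. By \eqref{eq:rate}, their average over the $N$-subsets of any set of $d$ servers is at most $\epsilon$. There are at most $2^{k-1}$ such subsets. Hence, with a factor of two to spare, every $S$ satisfies
\begin{equation}\label{eq:tight}
\begin{split}
N\ell-\epsilon&\le\bar H_S\le H(\ba_S\mid\bq)\\
&\le\mu(S)\le N\ell-\epsilon+2^k\epsilon.
\end{split}
\end{equation}

\emph{Step 2: three families of small variables.} For $1\le|B|\le N$ and $T\subset S$, define
\begin{align*}
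U_B&=\textstyle\sum_{j\in B}\lambda_j-J(\ba_B),\\
Y_T&=L+\textstyle\sum_{j\in T}\lambda_j-J(W,\ba_T),\\
V_{S,T}&=J(\ba_S)-J(W,\ba_T).
\end{align*}
Each of these variables $Z$ satisfies $\EE2^{-Z}\le1$. Indeed, given $\bq$, the expectation of $2^{-U_B}$ is the sum of $\prod_{j\in B}2^{-\lambda_j}$ over the possible values of $\ba_B$. This is at most $1$ by Kraft's inequality. The same argument applies to $Y_T$, since $W$ has $2^L$ values. Also $V_{S,T}\ge0$, because $\ba_S$ determines $(W,\ba_T)$. By Jensen's inequality, $\EE Z\ge0$ in all three cases.

We next bound the means from above using \eqref{eq:tight}. If $B\subseteq S$, then $H(\ba_S\mid\bq)\le H(\ba_B\mid\bq)+\mu(S\setminus B)$, so
\[
\EE U_B\le\EE U_S=\mu(S)-H(\ba_S\mid\bq)\le2^k\epsilon.
\]
The average of $\EE V_{S,T}$ over $T\subset S$ is $H(\ba_S\mid\bq)-\bar H_S\le2^k\epsilon$. The average of $\EE Y_T$ is
\[
L+\tfrac tN\mu(S)-\bar H_S\le L+t\ell-N\ell+2^k\epsilon=2^k\epsilon.
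\]
Each average has at most $2^k$ terms, all nonnegative. Therefore $\EE Z\le4^k\epsilon$ for every variable $Z$ in the three families.

\emph{Step 3: concentration.} The function $\psi(y)=e^{-y}-1+y$ is nonnegative. It is at least $y_0^2/3$ when $|y|\ge y_0$ and $0<y_0\le1$. Since $\EE\psi(Z\ln2)\le(\ln2)\EE Z$, Markov's inequality gives
\[
\Pr(|Z|\ge\eta)\le\frac{3\,\EE Z}{\eta^2\ln2}\le\frac{5\cdot4^k\epsilon}{\eta^2}.
\]
There are at most $3^{k+1}$ variables per level and at most $k$ levels. So the probability that $|Z|\ge\eta$ for some $Z$ is at most
\[
\frac{15k\,12^k\epsilon}{\eta^2}=\frac{15000\,k^5\,12^k}{k^{14k}}\,\eta\le\eta.
\]
Here we used $15000\le k^{14}$, $12\le k^4$ and $19\le10k$, all valid for $k\ge2$. Fix a value of $\bq$ for which the conditional probability of this event is at most $\eta$. Let $\cG$ be the set of databases on which $|Z|<\eta$ for all $Z$. Then $\Pr(\bx\in\cG)\ge1-\eta\ge2^{-\zeta}$.

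\emph{Step 4: properties of $\cG$.} We have the identity
\[
U_S+V_{S,T}-Y_T=\sum_{j\in S\setminus T}\lambda_j-L.
\]
Every set of $\Delta$ servers has the form $S\setminus T$. So on $\cG$, any $\Delta$ of the lengths sum to within $3\eta$ of $L$. Since $\Delta<k$, we can exchange one server in such a sum for another, and get $|\lambda_j-\lambda_{j'}|<6\eta$ for all $j,j'$. Hence $|\lambda_j-\ell|<9\eta$, which proves (a). Together with $|U_B|<\eta$, $|Y_T|<\eta$ and $(9k+1)\eta\le\zeta$, this proves (b).

On $\cG$ we have $V_{S,T}<1$. That is, the realized value of $\ba_S$ has probability greater than $1/2$ given $(W,\ba_T)$. At most one value can have this property. Every server lies in some $S\supset T$, so (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\zeta=k^{-2k}/M$ in case (A) and $\zeta=k^{-2k}$ in case (B). Lemma~\ref{lem:typical} applies in both cases; in case (A) this uses $\ln L+3\ln M\le3L$. Fix $\bq$ and $\cG$ as in that lemma.

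Let $\#X$ be the number of values that $X$ takes on $\cG$. Suppose that $|J(X)-y|\le\zeta$ on $\cG$ for a constant $y$. Each of these values then has probability between $2^{-y-\zeta}$ and $2^{-y+\zeta}$. Their total probability is between $2^{-\zeta}$ and $1$. Hence
\begin{equation}\label{eq:count}
2^{y-2\zeta}\le\#X\le2^{y+\zeta}.
\end{equation}
Below we use $2^{-z}\ge1-z$ and $2^z\le1+z$ for $0\le z\le1$, and also $3\zeta k^k<1$.

\emph{Part 1.} In case (A), let $z_i=\#\ba_1^{(i)}$. By (b) and \eqref{eq:count},
\[
M2^{-2k\zeta}\le z_i^{\Delta_i}\le M2^{k\zeta}.
\]
So $|z_i^{\Delta_i}-M|\le2k\zeta M<1$, and therefore $M=z_i^{\Delta_i}$. Every exponent in the prime factorization of $M$ is thus divisible by each $\Delta_i$, and hence by $\Lambda$.

In case (B), write $M=q^p$ and take any database in $\cG$. The number $\Delta_i\lambda_1^{(i)}-L$ is an integer multiple of $\log q\ge1$. By (a), its absolute value is at most $k\zeta<1$, so it is zero. Thus each $\Delta_i$ divides $p$, and we take $v=q^{p/\Lambda}$.

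\emph{Part 2.} Put $\ell_0=0$ and let the answers $\ba_j^{(0)}$ be constant. Then $u=v^{\gamma_i}=2^{\ell_i-\ell_{i-1}}$. By (b), (c) and \eqref{eq:count},
\begin{align*}
\#\bigl(W,\ba_{[k]}^{(i)}\bigr)&\ge2^{L+t\ell_i-2\zeta},\\
\#\bigl(W,\ba_{[k]}^{(i-1)}\bigr)&\le2^{L+t\ell_{i-1}+\zeta}.
\end{align*}
The second bound is trivial for $i=1$. By nesting, the second tuple is a function of the first. So some value $(w,\alpha_1,\ldots,\alpha_k)$ of the second tuple occurs on $\cG$ together with at least $u^t2^{-3\zeta}>u^t-1$ different words $\ba_{[k]}^{(i)}$. Let $\mathcal C$ be the set of these words. Then $|\mathcal C|\ge u^t$. All these words occur with $W=w$, so by (c) no two of them agree in $t$ positions.

It remains to bound the alphabet of $\mathcal C$. If a symbol $\alpha$ occurs in position $j$, then the event $\ba_j^{(i)}=\alpha$ has probability at least $2^{-\ell_i-\zeta}$, by (b). These events are disjoint. By nesting they all lie in the event $\ba_j^{(i-1)}=\alpha_j$, which has probability at most $2^{-\ell_{i-1}+\zeta}$. So at most $u2^{2\zeta}<u+1$ symbols occur in position $j$. After renaming the symbols in each position, $\mathcal C$ is a $(k,t)_u$ MDS code.

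\emph{Part 3.} Here $u=2^{\ell_1}$. Let $\mathcal C$ be the set of words $\ba_{[k]}^{(1)}$ that occur on $\cG$. By (b) and \eqref{eq:count}, it has at least $u^{N_1}2^{-2\zeta}>u^{N_1}-1$ words, and at most $u2^\zeta<u+1$ symbols occur in each position. Two words that agree in $N_1$ positions have the same $W$ by Lemma~\ref{lem:entropy}, so they are equal by (c). Thus $\mathcal C$ is a $(k,N_1)_u$ MDS code.
\end{proof}

To turn Theorem~\ref{thm:lower} into numbers we use Bush's bound~\cite{bush}. If a $(k,\kappa)_u$ MDS code exists and $2\le\kappa\le k-2$, then
\begin{equation}\label{eq:bush}
u\ge\max\{\kappa,k-\kappa\}+1>k/2.
\end{equation}
We recall the proof. Restricting to $\kappa+2$ positions gives a code of distance $3$, so sphere packing yields $(\kappa+2)(u-1)\le u^2-1$. Next fix a word, and consider the $u^2-1$ other words that agree with it in the first $\kappa-2$ positions. In each remaining position, $u-1$ of them agree with it, and none does so twice. Hence $(k-\kappa+2)(u-1)\le u^2-1$. Dividing both inequalities by $u-1$ gives \eqref{eq:bush}.

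\begin{corollary}\label{cor:main}
Let $m\ge21k^2\ln k$, and let $L^*$ be the least file size of a binary capacity-achieving $D$-universal scheme.
\begin{enumerate}
\item We have $\Lambda\le L^*\le\Lambda\lceil\lceil\log k\rceil/\gamma\rceil$. In particular, $L^*=\Lambda$ if $\gamma\ge\log k$.
\item If $2\le t\le k-2$, then \eqref{eq:main} holds. It also holds for $t=1$ if $b\ge1$ and $\gamma=\gamma_1$.
\end{enumerate}
Moreover, let $m\ge20k^2\ln k+3k\Lambda\log k$. Then every capacity-achieving $D$-universal scheme, binary or not, has $L\ge\Lambda$. Under either hypothesis of 2), it also has $L>(\Lambda/\gamma)(\log k-1)$.
\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper} with $q=2$. It gives $L^*\le(k-1)!\,k\le k^k$. So case (B) of Theorem~\ref{thm:lower} applies to an optimal binary scheme. Hence $v=2^c$ and $L^*=c\Lambda$ for an integer $c\ge1$, which proves 1).

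Under either hypothesis of 2), we claim that $v^\gamma>k/2$. This is clear if $v^\gamma\ge k$. Otherwise it follows from \eqref{eq:bush}, using part~2 of the theorem under the first hypothesis and part~3 under the second. In the latter case $2\le d_1-2b\le k-2$. So the integer $c\gamma$ exceeds $\log k-1$, and therefore $c\gamma\ge\lfloor\log k\rfloor$. This proves 2).

The last two claims are trivial if $L>\Lambda\log k$. Otherwise case (A) applies and gives $L=\Lambda\log v$ with $v\ge2$. Under either hypothesis of 2), we get $v^\gamma>k/2$ as before.
\end{proof}

\begin{corollary}\label{cor:interval}
Let $D=\{r,\ldots,k\}$ with $2b+t<r\le k-2$, and suppose that $K=k-2b-t\ge2\log k+2$. The minimum file size of a capacity-achieving $D$-universal scheme is exactly
\[
\operatorname{lcm}(r-2b-t,\,r-2b-t+1,\ldots,K)\ \text{bits}.
\]
This holds among binary schemes for $m\ge21k^2\ln k$, and among all schemes for $m\ge20k^2\ln k+3k\Lambda\log k$.
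\end{corollary}

\begin{proof}
Here $\gamma=\Lambda/(K(K-1))$. Since $\Lambda$ is a common multiple of $K$, $K-1$ and $K-2$, we have $\Lambda\ge K(K-1)(K-2)/2$. Hence $\gamma\ge(K-2)/2\ge\log k$. Apply Corollaries~\ref{cor:upper} and~\ref{cor:main}.
\end{proof}

For $r=2b+t+1$, this size is $\operatorname{lcm}(1,\ldots,K)=e^{(1+o(1))K}$ by the prime number theorem.

\begin{remark}
Because of the spare factor in Step~1 of Lemma~\ref{lem:typical}, the proof still works if \eqref{eq:rate} is violated by at most $\epsilon$. This $\epsilon$ depends only on $k$ and $M$. So the conclusions of Theorem~\ref{thm:lower} also hold for any family of schemes with fixed $M$ whose rates merely converge to \eqref{eq:cap} as $m\to\infty$.
\end{remark}

\begin{remark}\label{rem:nonnested}
Nesting was used only in part~2 of Theorem~\ref{thm:lower}, for $i\ge2$. If nesting is not required, one can run an independent copy of $\Pi$ for each $d\in D$. Corollary~\ref{cor:main} then holds with $\gamma$ replaced by $\gamma_1$. In particular, the bound $L\ge\Lambda$ does not depend on nesting.
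\end{remark}

We end this section with two limits on sharpening these bounds. The exact answer for all parameters depends on which MDS codes exist, and the lower bound in \eqref{eq:main} can fail for $t=1$.

\begin{proposition}\label{prop:limits}
Let $b=0$.
\begin{enumerate}
\item Let $D=\{k\}$, $2\le u<k$ and $M=u^{k-t}$, and let $m$ satisfy (A). A capacity-achieving scheme exists if and only if a $(k,t)_u$ MDS code exists.
\item Let $t=1$, $k\ge4$ and $D=\{k-1,k\}$, so that $\gamma=1$. For every $m$ there is a binary capacity-achieving scheme with $L=\Lambda=(k-1)(k-2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the folklore truth-table construction. Suppose that a file can be split at random into $k$ shares so that any $t$ shares are uniform, whatever the file is. For every possible database, the user independently shares its $\iota$th file. Server $j$ receives the table of all $j$th shares and returns the entry for the actual database. Any $t$ tables are uniform, so this is private. It therefore suffices to describe the shares.

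1) Necessity is part~2 of Theorem~\ref{thm:lower}. Conversely, identify the alphabet of the code with $\mathbb Z_u$. Share $w\in\mathbb Z_u^{k-t}$ by adding $(0,\ldots,0,w)$ to a uniform codeword. Any $t$ shares are uniform. The first $t$ shares determine the codeword, and the others then give $w$. The rate is $(k-t)/k$.

2) Write the file as $w_1,\ldots,w_{k-1}\in\FF_2^{k-2}$. Choose $y_k\in\FF_2^{k-2}$ and $\sigma\in\FF_2$ uniformly and independently, and put $y_j=w_j+y_k$ for $j<k$. Append a zero to each $y_j$, and index the resulting $k-1$ bits as $(y_{j,j'})_{j'\ne j}$. Server $j'$ has level-1 share $y_{j'}$. At level~2 it adds the bit $\sigma+\sum_{j\ne j'}y_{j,j'}$. Each server's full share is uniform, and the $k$ level-1 shares give the file. If server $j$ is missing, the level-2 shares give $\sigma+y_{j,j'}$ for all $j'\ne j$. The appended zero reveals $\sigma$, and hence $y_j$. The lengths $k-2$ and $k-1$ meet \eqref{eq:rate}.
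\end{proof}

For $t=2$ and $k=u+1$, the condition in 1) is the existence of a projective plane of order $u$.

\section{Comparison}

Table~\ref{tab} compares Scheme $\Pi$ with the scheme of~\cite{KDKW} and with a Staircase-type scheme over a single field. For the latter we use the $\Lambda$ symbols of~\cite{HLKB} and allow $q=k$. By \eqref{eq:main}, every entry in the last column is the exact minimum among binary schemes when $m\ge21k^2\ln k$.

\begin{table}[ht]
\centering
\caption{File sizes in bits for $k=16$, $t=2$, $b=2$. A dash means that the scheme does not apply.}\label{tab}
\begin{tabular}{|l|r|r|r|r|r|}
\hline
$D$ & $\Lambda$ & $\gamma$ & \cite{KDKW} & Staircase & $\Pi$\\ \hline
$\{11,16\}$ & 10 & 1 & 40 & 40 & 40\\ \hline
$\{9,16\}$ & 30 & 3 & -- & 120 & 60\\ \hline
$\{15,16\}$ & 90 & 1 & -- & 360 & 360\\ \hline
$\{14,15,16\}$ & 360 & 4 & -- & 1440 & 360\\ \hline
$\{7,\ldots,16\}$ & 2520 & 28 & -- & 10080 & 2520\\ \hline
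\end{tabular}
\end{table}

The third row shows the role of $\gamma$. Files of $90$ bits would give answers of $9$ and $10$ bits, and both lengths are ample for Reed--Solomon codes of length $16$. However, the single extra bit would have to carry a $(16,2)_2$ MDS code, and none exists.

The lower bound of~\cite{KDKW} takes a field of size $q\ge k$ as given. Corollary~\ref{cor:main} shows that the resulting logarithmic factor is unavoidable. For $b\ge1$, $D=\{k\}$ and large $m$, every capacity-achieving scheme has $L>(k-2b-t)(\log k-1)$.

Scheme $\Pi$ pays for universality in upload. With the parameters of Corollary~\ref{cor:upper}, each server receives
\[
mL\Bigl(1+\sum_{i\ge2}\bigl(1-\tfrac{\Delta_i}{\Delta_{i-1}}\bigr)\Bigr)\le mL\Bigl(1+\ln\frac{\Delta_1}{\Delta_n}\Bigr)
\]
bits, compared with $mL$ bits in~\cite{KDKW}.

\section{Conclusion}

We addressed the universal case left open in~\cite{KDKW}. For binary schemes with $2\le t\le k-2$ and $m\ge21k^2\ln k$, we found the minimum file size at the asymptotic capacity to within an additive $\Lambda$. We found it exactly when $k$ is a power of two or $\gamma$ does not divide $\lfloor\log k\rfloor$. Removing the remaining gap in general would decide the existence of certain MDS codes. For $t=1$, outside the cases covered by Corollary~\ref{cor:main}, our bounds can still differ by a factor of $\lceil\log k\rceil$. We have not treated the file size needed for the slightly larger finite-$m$ capacity.

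\end{document}
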